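# A short proof of the optimality conditions for constrained abs-linear minimization under LIKQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a piecewise linear function subject to piecewise linear constraints, all given in abs-linear form. Kreimeier, Walther and Griewank characterized local minimality, under the linear independence kink qualification (LIKQ), by multiplier conditions that can be checked in polynomial time. We prove their theorem from one identity for the objective and one linear system. The proof uses neither KKT theory nor Farkas' lemma, and it does not examine the adjacent polyhedra. The same ingredients show that their Constrained Active Signature Method, started at a feasible point, stops at a local minimizer of the quadratically penalized problem after finitely many steps. This requires that LIKQ holds wherever optimality is tested and that all kinks and constraints reached in a step are activated together. Two examples show that neither requirement can be omitted.

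**Keywords:** piecewise linear; constrained optimization; abs-linear form; linear independence kink qualification (LIKQ); optimality conditions; active signature method

## 1 Introduction

Piecewise linear optimization problems arise from complementarity conditions, bi-level programs and networks with ReLU activations. Exponentially many linear pieces can meet at one point of such a problem, so even recognizing a local minimizer is difficult. The abs-linear form [3] exposes these pieces. For unconstrained problems, Griewank and Walther [4] used it to show that LIKQ reduces the question to linear algebra. Their conditions underlie the Active Signature Method [5].

Constraints have been treated in several ways. Hegerhorst-Schultchen and Steinbach [6] introduce slack variables and apply KKT theory to associated smooth problems. One can also pass to a program with complementarity constraints [7] and use strong stationarity [14], or use the normal cone calculus for disjunctive programs [11]. For abs-linear problems, Kreimeier, Walther and Griewank [10, Theo. 3.8] prove necessary and sufficient conditions under LIKQ. They compare the KKT system on the polyhedron containing the given point with the KKT systems on all adjacent polyhedra. These conditions are the stopping test of their Constrained Active Signature Method (CASM).

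Our main contribution is a simpler proof of [10, Theo. 3.8]. We leave the active absolute values in the Lagrangian instead of fixing their signs. The change of the objective then becomes a sum with one term for each active kink and each active inequality. Under LIKQ, these terms can be switched on one at a time. The only fact quoted in the proof is $(\ker \mathcal J)^\perp=\operatorname{range}\mathcal J^\top$ for a matrix $\mathcal J$.

The underlying ideas are classical. The identity is a nonsmooth analogue of writing a linear objective in terms of reduced costs. Varying one of several independent constraints at a time is the textbook way to find the sign of a multiplier [2]. More generally, such constraints can serve as local coordinates, see [13, Exercise 6.7] and, for complementarity constraints, [8]. The separation of tangential and normal directions under LIKQ, and the descent directions obtained from violated conditions, go back to [4]. What we add is a direct argument that needs no smooth subproblems, reformulations or cones.

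We also revisit the finite termination of CASM. As stated in [10, Theo. 4.2], that result has no kink qualification, and ties in the step size are broken by the first index. In this form it is false. We prove it under LIKQ with simultaneous activation of tied indices.

**Definition 1.1** (Constrained abs-linear problem)**.** For $x\in\mathbb R^n$ and $z\in\mathbb R^s$, we consider

$$
\begin{aligned}
\min_{x,z}\quad & f(x,z)\equiv a^\top x+b^\top z\\
\text{s.t.}\quad & G(x,z,|z|)\equiv g+Ax+Bz+C|z|=0\in\mathbb R^m,\\
& H(x,z,|z|)\equiv h+Dx+Ez+F|z|\le 0\in\mathbb R^p,\\
& z=c+Zx+Mz+L|z|,
\end{aligned}\tag{CALOP}
$$

where $M$ and $L$ are strictly lower triangular and $|\cdot|$ acts componentwise. The last equation is the *switching system*.

Forward substitution determines $z=z(x)$ as a continuous function of $x$. Hence, we may speak of feasibility and local minimality of $x$ or of $y=(x,z)$ interchangeably. We fix $\tilde s\le s$ such that the columns of $L$, $C$ and $F$ with index greater than $\tilde s$ vanish. The choice $\tilde s=s$ is always allowed.

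**Definition 1.2** (Signature and active sets)**.** The *signature* $\sigma(x)$ of a feasible point has the entries $\sigma_i=\operatorname{sgn}z_i(x)$ for $i\le\tilde s$ and $\sigma_i=1$ for $i>\tilde s$. The *active kinks* and *active inequalities* are

$$
\alpha(x)\equiv\{i\mid\sigma_i(x)=0\},\qquad \mathcal I(x)\equiv\{j\mid H_j(x,z(x),|z(x)|)=0\}.
$$

Section 2 recalls LIKQ and the multiplier conditions, and Section 3 contains the new proof. Section 4 applies it to CASM. The counterexamples follow in Section 5 and a summary in Section 6.

## 2 The kink qualification and the Lagrange multipliers

Fix a feasible point $y^*=(x^*,z^*)$ with signature $\sigma$ and active sets $\alpha$ and $\mathcal I$. Let $\Sigma=\operatorname{diag}(\sigma)$. The matrices $P$ and $P_{\mathcal I}$ have as rows the unit vectors with indices in $\alpha$ and $\mathcal I$, respectively. Thus,

$$
|\Sigma|+P^\top P=I_s,\qquad P\Sigma=0,\qquad Pz^*=0. \tag{1}
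$$

Since $I_s-M-L\Sigma$ is unit lower triangular, we can define

$$
[\,\tilde c\;\;\tilde Z\;\;\tilde L\,]\equiv(I_s-M-L\Sigma)^{-1}[\,c\;\;Z\;\;L\,].
$$

**Definition 2.1** (LIKQ)**.** LIKQ holds at $x^*$ if the *active Jacobian*

$$
\mathcal J\equiv\begin{bmatrix}A+B|\Sigma|\tilde Z+C\Sigma\tilde Z\\ P_{\mathcal I}(D+E|\Sigma|\tilde Z+F\Sigma\tilde Z)\\ P\tilde Z\end{bmatrix}
$$

has full row rank.

For the genericity of LIKQ in the larger class of abs-smooth problems, see [1].

**Definition 2.2** (Lagrange multipliers)**.** Vectors $\delta\in\mathbb R^m$, $\nu\in\mathbb R^p$ and $\lambda\in\mathbb R^s$ are *Lagrange multipliers* at $x^*$ if $\nu_j=0$ for $j\notin\mathcal I$ and

$$
\begin{aligned}
0={}&a^\top+b^\top|\Sigma|\tilde Z+\delta^\top(A+B|\Sigma|\tilde Z+C\Sigma\tilde Z)\\
&+\nu^\top(D+E|\Sigma|\tilde Z+F\Sigma\tilde Z)-\lambda^\top P^\top P\tilde Z,
\end{aligned}\tag{2}
$$

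$$
0=b^\top|\Sigma|+\delta^\top(B|\Sigma|+C\Sigma)+\nu^\top(E|\Sigma|+F\Sigma)+\lambda^\top|\Sigma|. \tag{3}
$$

They satisfy *normal growth* if

$$
|P(b+B^\top\delta+E^\top\nu+\lambda)|\le P(C^\top\delta+F^\top\nu-\tilde L^\top\lambda). \tag{4}
$$

These are the conditions (14)–(16) of [10], where the complementarity of $\nu$ is implicit in the term Lagrange multiplier.

**Remark 2.3.** In [10], $\sigma_i=\operatorname{sgn}z_i$ also for $i>\tilde s$, while $\alpha$ contains only indices $i\le\tilde s$. For $i>\tilde s$, only $|\sigma_i|$ enters the formulas above. So the two conventions agree unless $z_i^*=0$ for such an index.

In that case the first identity in (1), which [10] uses as its Eq. (23), fails under the literal reading, and so does the theorem. For example, minimize $z_2$ with $z_1=x$, $z_2=|z_1|$ and $\tilde s=1$. At $x^*=0$ with $\sigma=(0,0)$, every $\lambda=(0,\lambda_2)$ with $\lambda_2\le0$ satisfies (2)–(4), so uniqueness is lost. One must either set $\sigma_i=1$ or count $i$ as active by taking $\tilde s=s$. Our setting covers both choices.

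## 3 Optimality conditions for the constrained problem

The following theorem contains [10, Theo. 3.8]. There, $x^*$ is also assumed to be feasible signature optimal, i.e., to minimize $f$ among the feasible points with signature $\sigma$. We do not need this assumption.

**Theorem 3.1** (Necessary and sufficient optimality conditions)**.** *Let LIKQ hold at a feasible point $x^*$ of* (CALOP)*. Then $x^*$ is a local minimizer if and only if there are Lagrange multipliers at $x^*$ that satisfy $\nu\ge0$ and* (4)*. These multipliers are unique. The "if" part holds without LIKQ.*

*Proof.* Let $U$ be a neighborhood of $y^*$ on which $H_j<0$ for $j\notin\mathcal I$ and $\operatorname{sgn}z_i=\sigma_i$ for $i\le\tilde s$, $i\notin\alpha$. On $U$, the vectors $|z|$ and $\Sigma z+P^\top|Pz|$ agree in their first $\tilde s$ components. Hence, the constraints on $U$ read $G=0$, $P_{\mathcal I}H\le0$ and $S=0$, with

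$$
\begin{aligned}
G&=g+Ax+(B+C\Sigma)z+CP^\top|Pz|,\\
H&=h+Dx+(E+F\Sigma)z+FP^\top|Pz|,\\
S&\equiv z-\tilde c-\tilde Zx-\tilde LP^\top|Pz|.
\end{aligned}\tag{5}
$$

*Sufficiency.* By (5), the function $f+\delta^\top G+\nu^\top H+\lambda^\top S$ equals a constant plus $\xi^\top x+\tau^\top z+\rho^\top P^\top|Pz|$ on $U$, where

$$
\begin{aligned}
\xi&\equiv a+A^\top\delta+D^\top\nu-\tilde Z^\top\lambda,\\
\tau&\equiv b+(B+C\Sigma)^\top\delta+(E+F\Sigma)^\top\nu+\lambda,\\
\rho&\equiv C^\top\delta+F^\top\nu-\tilde L^\top\lambda.
\end{aligned}\tag{6}
$$

In view of (1), the conditions (2), (3) and (4) say, respectively,

$$
\xi+\tilde Z^\top|\Sigma|\tau=0,\qquad |\Sigma|\tau=0,\qquad |\tau_i|\le\rho_i\quad(i\in\alpha).
$$

So Lagrange multipliers have $\xi=0$ and $\tau_i=0$ for $i\notin\alpha$. Evaluating the function at a feasible $y\in U$ and at $y^*$, and subtracting, we obtain

$$
f(y)-f(y^*)=\sum_{i\in\alpha}\big(\tau_iz_i+\rho_i|z_i|\big)-\sum_{j\in\mathcal I}\nu_jH_j. \tag{7}
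$$

If $\nu\ge0$ and (4) holds, the right-hand side is nonnegative. Thus $x^*$ is a local minimizer.

*Test points.* For $d\in\mathbb R^n$ and $u\in\mathbb R^{|\alpha|}$, put

$$
y(d,u)\equiv\Big(x^*+d,\;\; z^*+P^\top u+|\Sigma|\big(\tilde Zd+\tilde LP^\top|u|\big)\Big).
$$

For small $(d,u)$ this point lies in $U$. Substituting it into (5) gives $Pz=u$, $|\Sigma|S=0$ and

$$
(G,\;P_{\mathcal I}H,\;-PS)=\mathcal Jd+Ru+R'|u|
$$

with constant matrices $R$ and $R'$. Given any $u$ and any $q\le0$ in $\mathbb R^{|\mathcal I|}$, LIKQ provides a solution $d$ of the linear system

$$
\mathcal Jd=(0,q,0)-Ru-R'|u|. \tag{8}
$$

By positive homogeneity, for every such solution and all small $t>0$,

$$
y_t\equiv y(td,tu)\in U\ \text{ is feasible, with }\ Pz=tu\ \text{ and }\ P_{\mathcal I}H=tq. \tag{9}
$$

*Necessity and uniqueness.* Let $x^*$ be a local minimizer and put $w\equiv a+\tilde Z^\top|\Sigma|b$. For $u=0$ and $q=0$, every $d\in\ker\mathcal J$ solves (8), and $f(y_t)-f(y^*)=t\,w^\top d$. Using both $d$ and $-d$ shows that $w\perp\ker\mathcal J$. For $\nu$ supported on $\mathcal I$, Eq. (2) reads

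$$
\mathcal J^\top(\delta,\;P_{\mathcal I}\nu,\;-P\lambda)=-w. \tag{10}
$$

It therefore has a solution, which is unique by LIKQ. Then (3) determines the remaining components $|\Sigma|\lambda$. So Lagrange multipliers exist and are unique.

Finally, insert the points (9) into (7). The choice $(u,q)=(0,-e_j)$ gives $\nu_j\ge0$ for $j\in\mathcal I$. The choices $(u,q)=(\pm e_i,0)$ give $\rho_i\pm\tau_i\ge0$ for $i\in\alpha$, which is (4). $\square$

Under LIKQ, testing a point thus amounts to solving (10), reading off $|\Sigma|\lambda$ from (3), and making $|\mathcal I|+|\alpha|$ comparisons. Including the triangular solves for $\tilde Z$ and $\tilde L$, this takes polynomially many arithmetic operations. If the test fails, (9) provides feasible points with smaller objective.

## 4 The active signature method for constrained problems

For a symmetric positive definite matrix $Q$, CASM minimizes

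$$
f_Q(x,z)\equiv f(x,z)+\tfrac12x^\top Qx
$$

subject to the constraints of (CALOP). We call this the *penalized problem*. In this section, multipliers at $x^*$ are formed with $a+Qx^*$ in place of $a$. Then (7) becomes

$$
f_Q(y)-f_Q(y^*)=\sum_{i\in\alpha}\big(\tau_iz_i+\rho_i|z_i|\big)-\sum_{j\in\mathcal I}\nu_jH_j+\tfrac12(x-x^*)^\top Q(x-x^*). \tag{11}
$$

### 4.1 The algorithm

For a working signature $\sigma$ and a working set $W\subset\{1,\dots,p\}$, let $V(\sigma,W)$ be the affine set given by

$$
\begin{gathered}
z=c+Zx+Mz+L\Sigma z,\qquad z_i=0\ \text{ if }\sigma_i=0,\\
G(x,z,\Sigma z)=0,\qquad H_j(x,z,\Sigma z)=0\ \text{ for }j\in W.
\end{gathered}
$$

On this set $z$ is an affine function of $x$. So $f_Q$ has a unique minimizer on it whenever it is nonempty. The step size is limited by

$$
\sigma_iz_i\ge0\quad(i\le\tilde s),\qquad H(x,z,\Sigma z)\le0. \tag{12}
$$

Every point of $V(\sigma,W)$ that satisfies (12) is feasible, because it has $\sigma_iz_i=|z_i|$ for $i\le\tilde s$.

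**Algorithm 1** (CASM with simultaneous activation). The input is a feasible point $x$ and the matrix $Q$.

1. Set $y=(x,z(x))$, $\sigma=\sigma(x)$ and $W=\mathcal I(x)$.
2. Compute the minimizer $\hat y$ of $f_Q$ on $V(\sigma,W)$.
3. Let $\beta\in[0,1]$ be maximal such that $y+\beta(\hat y-y)$ satisfies (12).
4. Replace $y$ by $y+\beta(\hat y-y)$, and set $\sigma=\sigma(x)$ and $W=\mathcal I(x)$. If $\beta<1$, go to line 2.
5. Compute Lagrange multipliers at $x$, and $\tau,\rho$ from (6).
6. If some $\nu_j<0$, remove one such $j$ from $W$ and go to line 2.
7. If $|\tau_k|>\rho_k$ for some $k\in\alpha(x)$, choose one such $k$ and a sign $\sigma_k\in\{-1,1\}$ with $\sigma_k\tau_k\le0$, and go to line 2.
8. Return $y$.

Lines 2 and 5 correspond to the saddle point system (29) of [10], and line 3 to its Eqs. (31)–(33). The substantive difference is in line 4, which records everything that has become active, whereas [10] records only the first blocking index of each kind. We have also specified that the multipliers refer to the updated signature, and that either sign may be taken if $\tau_k=0$.

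### 4.2 Convergence analysis

By induction, on entering line 2 the point $y$ lies in $V(\sigma,W)$ and satisfies (12). Hence, all iterates are feasible, and by convexity $f_Q$ never increases. Line 4 can only set entries of $\sigma$ to zero and enlarge $W$, so it can only shrink $V(\sigma,W)$.

Consequently, the point $y$ in line 5 is the minimizer of $f_Q$ on $V(\sigma(x),\mathcal I(x))$. This set contains $y+(d,|\Sigma|\tilde Zd)$ for all $d\in\ker\mathcal J$. Thus $w+Qx\perp\ker\mathcal J$, and multipliers exist by (10) and (3).

The next lemma gives descent after a failed test, for which [10] refers to the thesis [9].

**Lemma 4.1.** *Suppose that LIKQ holds at the point in line 5 and that Algorithm 1 does not stop there. Then the next step strictly decreases $f_Q$.*

*Proof.* Denote the point by $y^*$. Let $V$ and $V'$ be the affine sets before and after the change in line 6 or 7. Define

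$$
\begin{array}{llll}
\ell=-H_j(x,z,\Sigma z), & (u,q)=(0,-e_j), & \kappa=\nu_j & \text{for line 6},\\[2pt]
\ell=\sigma_kz_k, & (u,q)=(\sigma_ke_k,0), & \kappa=\rho_k-|\tau_k| & \text{for line 7},
\end{array}
$$

with the new sign $\sigma_k$. In both cases $\kappa<0$ and $V=V'\cap\{\ell=0\}$.

The points $y_t$ from (9) lie in $V'$ and have $\ell(y_t)=t$. By (11),

$$
f_Q(y_t)-f_Q(y^*)=\kappa t+O(t^2)<0
$$

for small $t>0$. So the minimizer $\hat y$ on $V'$ satisfies $f_Q(\hat y)\le f_Q(y_t)<f_Q(y^*)$.

If $\ell(\hat y)\le0$, the segment from $y_t$ to $\hat y$ would meet $V$. By convexity, $f_Q$ would be smaller there than at $y^*$, although $y^*$ minimizes $f_Q$ on $V$. Hence $\ell(\hat y)>0$. Every inequality in (12) other than $\ell\ge0$ is either strict at $y^*$ or an equality on all of $V'$. Therefore $\beta>0$, and convexity gives the strict decrease. $\square$

**Theorem 4.2.** *Let $Q$ be symmetric positive definite and the starting point feasible. Suppose that LIKQ holds at every point at which line 5 is executed. Then Algorithm 1 stops after finitely many iterations at a local minimizer of the penalized problem.*

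*Proof.* If $\beta<1$, an inequality of (12) that $\hat y$ violates becomes active. So line 4 increases $|\{i\mid\sigma_i=0\}|+|W|$. This number is at most $\tilde s+p$, so at most $\tilde s+p$ consecutive iterations miss line 5.

The point in line 5 is determined by the pair $(\sigma,W)$. By Lemma 4.1, its objective value decreases strictly from one visit to the next. Hence no pair occurs twice, and the algorithm stops. At the returned point, $\nu\ge0$ and (4) hold, so (11) shows local minimality. $\square$

The outline of this argument is the usual one for active set methods in quadratic programming [12, Chap. 16], which [10] also follows.

## 5 Examples

The following examples show why Theorem 4.2 differs from [10, Theo. 4.2]. They concern the version of [10] cited below. In both, $m=p=0$, $s=3$, $\tilde s=2$, $b=e_3$ and

$$
z_3=1+|z_1|-|z_2|.
$$

Then $\tilde L=L$, and (3) forces $\lambda_3=-1$. Hence $\rho=(1,-1,0)$ for all multipliers.

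**Example 5.1** (LIKQ cannot be omitted)**.** Let $n=1$, $z_1=z_2=x$, $a=1$ and $Q=1$. The penalized objective is $1+x+\frac12x^2$, whose only local minimizer is $-1$. LIKQ fails at $0$. Starting from $x=1$, one finds $\hat x=-1$, and both kinks block the step at $x=0$ with $\beta=\frac12$.

The rule of [10] activates only the first kink, giving $\sigma=(0,1,1)$. The next iteration has $\hat x=0$, $\beta=1$ and the unique multiplier $\lambda=(0,0,-1)$. Only $k=1$ is tested, and $|\tau_1|=0\le1=\rho_1$. The method therefore returns $x=0$, which is not a local minimizer.

Algorithm 1 activates both kinks. Since $\rho_2<0$, its test always fails at $x=0$. After one kink is released, the other still forces $x=0$, so the algorithm never stops.

**Example 5.2** (Ties matter under LIKQ)**.** Let $n=2$, $z_1=x_1$, $z_2=x_2$ and

$$
a=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.
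$$

The rows of $\mathcal J$ are distinct unit vectors, so LIKQ holds everywhere. Starting from $x=(1,1)$, one finds $\hat x=(-1,-1)$, and both kinks block the step at the origin.

The rule of [10] again gives $\sigma=(0,1,1)$, followed by $\hat x=0$ and $\lambda=(0,0,-1)$. It returns the origin. However, at $x=(0,-t)$ the penalized objective is $1-2t+\frac12t^2<1$ for small $t>0$, so the origin is not a local minimizer. Algorithm 1 continues through $(0,-2)$ to the local minimizer $(-1,-3)$.

## 6 Summary and outlook

Under LIKQ, the optimality conditions for (CALOP) follow from the identity (7) and the linear system (8). The identity shows that the conditions are sufficient. The linear system isolates each term of the identity and shows that they are necessary.

The same two formulas give finite termination of CASM at a local minimizer of the penalized problem, provided that the start is feasible, LIKQ holds at the tested points, and tied indices are activated together. We have not treated the limit $Q\to0$. Example 5.1 shows that a method for points without LIKQ needs more than the multiplier test and the release of single kinks.

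## References

[1] L. Baumgärtner, F. Bethke, G. Shyshkanova, and A. Walther. *How stringent is the linear independence kink qualification in abs-smooth optimization?* arXiv:2412.09175. 2024.

[2] R. Fletcher. *Practical Methods of Optimization*. 2nd ed. Wiley, 1987.

[3] A. Griewank. "On stable piecewise linearization and generalized algorithmic differentiation". In: *Optim. Methods Softw.* 28.6 (2013), pp. 1139–1178.

[4] A. Griewank and A. Walther. "First- and second-order optimality conditions for piecewise smooth objective functions". In: *Optim. Methods Softw.* 31.5 (2016), pp. 904–930.

[5] A. Griewank and A. Walther. "Finite convergence of an active signature method to local minima of piecewise linear functions". In: *Optim. Methods Softw.* 34.5 (2019), pp. 1035–1055.

[6] L. C. Hegerhorst-Schultchen and M. C. Steinbach. "On first and second order optimality conditions for abs-normal NLP". In: *Optimization* 69.12 (2020), pp. 2629–2656.

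[7] L. C. Hegerhorst-Schultchen, C. Kirches, and M. C. Steinbach. "Relations between abs-normal NLPs and MPCCs. Part 1: Strong constraint qualifications". In: *J. Nonsmooth Anal. Optim.* 2 (2021), 6672.

[8] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman. "MPCC: Critical point theory". In: *SIAM J. Optim.* 20.1 (2009), pp. 473–484.

[9] T. Kreimeier. "Solving Constrained Piecewise Linear Optimization Problems by Exploiting the Abs-linear Approach". PhD thesis. Humboldt-Universität zu Berlin, 2023.

[10] T. Kreimeier, A. Walther, and A. Griewank. *An active signature method for constrained abs-linear minimization*. Preprint, version of April 28, 2023.

[11] P. Mehlitz. *On the linear independence constraint qualification in disjunctive programming*. arXiv:1902.01614. 2019.

[12] J. Nocedal and S. J. Wright. *Numerical Optimization*. 2nd ed. Springer, 2006.

[13] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

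[14] H. Scheel and S. Scholtes. "Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity". In: *Math. Oper. Res.* 25.1 (2000), pp. 1–22.
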